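\documentclass[11pt,letterpaper]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{question}{Question}

\newcommand{\mcs}{\mathcal S}
\newcommand{\mcl}{\mathcal L}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\begin{document}

\centerline{\Large\bf On Euclidean distortion of set families of bounded VC-dimension}

\bigskip\bigskip\noindent
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}
{\footnotesize {\bf Abstract.}
Equip a finite set family $\mcs$ of VC-dimension at most $d$ with the Hamming distance. Haussler, Littlestone, and Warmuth bounded the number of pairs of $\mcs$ at distance one, and Chepoi, Labourel, and Ratel studied the pairs at distance at most two. We show that the VC-dimension controls the metric at all scales. A stationary reversible random walk on $\mcs$ with steps of bounded length travels an expected distance $O(\sqrt{dt})$ in $t$ steps. If the diameter of $\mcs$ is at most $D$, where $D\ge d$, then $\mcs$ embeds in Euclidean space with distortion $O(\sqrt{d\log(2D/d)})$. Neither bound depends on the number of sets or of elements.

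In the other direction, we construct families of $n$ sets of VC-dimension two which have Euclidean distortion $\Omega(\sqrt{\log n})$ and need dimension $n^{\Omega(1)}$ to embed in $\ell_1$ with constant distortion. Together with the $O(\sqrt{\log n})$ bound of Chang, Naor, and Ren, this shows that for $D\ge d\ge 2$ the largest Euclidean distortion of such a family with at most $n$ sets is $\Theta(\sqrt{\min\{\log n,\ d\log(2D/d)\}})$.
}

\section{Introduction}

Let $X$ be a set with $m$ elements and let $\mcs\subseteq 2^X$ consist of $n$ sets. We view $\mcs$ as a subspace of the hypercube $Q_m$, with the distance $\rho(A,B):=|A\triangle B|$. The pairs at distance one are the edges of the {\it 1-inclusion graph} $G_1(\mcs)$. By Harper's theorem \cite{Har}, there are at most $\frac12 n\log n$ of them (logarithms are binary). Haussler, Littlestone, and Warmuth \cite{HLW} showed that there are at most $dn$, where $d\le\log n$ is the VC-dimension of $\mcs$. Chepoi, Labourel, and Ratel \cite{CLR} went on to the pairs at distance at most two, which define the subgraphs of halved cubes. These graphs can have large cliques even for $d=1$, so their density is no longer bounded in terms of $d$ alone.

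We ask what the VC-dimension says about all distances at once. We measure this by embeddings rather than by counting edges, since cliques are no obstacle to embedding. Let $c_p(\mcs)$ be the infimum of those $\alpha$ for which some map $f:\mcs\to\ell_p$ satisfies
$$\rho(A,B)\le\|f(A)-f(B)\|_p\le\alpha\,\rho(A,B)\qquad\text{for all }A,B\in\mcs.$$
We say that such a map has {\it distortion} at most $\alpha$, and we call $c_2(\mcs)$ the {\it Euclidean distortion} of $\mcs$. Here the role of Harper's bound is played by a theorem of Chang, Naor, and Ren \cite{CNR}: every $n$-point subset of $\ell_1$ has Euclidean distortion $O(\sqrt{\log n})$. Our main result determines how far $\log n$ can be replaced by the VC-dimension. All implicit constants in the paper are absolute.

\begin{theorem}\label{distortion}
\leavevmode
\begin{itemize}
\item[(i)] Let $D\ge d\ge 1$. Every finite set family $\mcs$ of VC-dimension at most $d$ and diameter at most $D$ satisfies $c_2(\mcs)=O\big(\sqrt{d\log(2D/d)}\big)$.
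\item[(ii)] Let $n\ge2$ and $D\ge d\ge2$ be integers. The largest Euclidean distortion of a family with at most $n$ sets, VC-dimension at most $d$, and diameter at most $D$ is
$$\Theta\Big(\sqrt{\min\{\log n,\ d\log(2D/d)\}}\Big).$$
\end{itemize}
\end{theorem}

Part (i) comes from an estimate on the speed of random walks. In its general form, it says that $\mcs$ has Markov type 2 in the sense of Ball \cite{Ball}, with constant $O(\sqrt d)$.

\begin{theorem}\label{walks}
Let $\mcs$ be a finite set family of VC-dimension at most $d$ and let $(Z_t)_{t\ge0}$ be a stationary reversible Markov chain on $\mcs$. Then, for an absolute constant $C$ and every $t\ge1$,
$$\E\,\rho(Z_0,Z_t)^2\le C\,d\,t\;\E\,\rho(Z_0,Z_1)^2.$$
\end{theorem}

The linear dependence on $d$ is optimal. Applied to simple random walks, Theorem \ref{walks} gives back the inequality of \cite{HLW} up to a constant, as well as the density bound for halved cubes asked for in \cite[Question 2]{CLR}; see Remark \ref{rem-density}.

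The assumption $d\ge2$ in Theorem \ref{distortion}(ii) is needed. A family of VC-dimension one is a tree metric, because the cuts defined by its elements are pairwise non-crossing. Hence it has Euclidean distortion $O(\sqrt{\log\log n})$ \cite{Mat} and embeds with distortion $2$ in $\ell_1^{O(\log n)}$ \cite{LMM}. By Theorem \ref{distortion}(ii), VC-dimension two already allows the largest order of Euclidean distortion possible for $n$ points of $\ell_1$. The same construction shows that dimension reduction also fails in VC-dimension two.

\begin{theorem}\label{dimension}
For infinitely many $n$ there is a family of $n$ sets of VC-dimension two with the following property. If it embeds in $\ell_1^N$, $N\ge2$, with distortion at most $\alpha$, then $N\ge n^{\Omega(1/\alpha^2)}$.
\end{theorem}

\section{Related work}

\subsection{The density inequality and prediction}
For $R\subseteq X$, let $\mcs|_R:=\{S\cap R:S\in\mcs\}$ be the family of {\it traces} of $\mcs$ on $R$. The set $R$ is {\it shattered} if $\mcs|_R=2^R$, and the {\it VC-dimension} of $\mcs$ is the maximum size of a shattered set. Until the end of Section \ref{sect-upper}, $\mcs\subseteq2^X$ is a family of VC-dimension at most $d$, where $d\ge1$.

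\begin{theorem}[{\cite[Lemma 2.4]{HLW}}]\label{HLW}
The graph $G_1(\mcs)$ has at most $d|\mcs|$ edges.
\end{theorem}

In \cite{HLW} this inequality is used to predict a set of $\mcs$ from its trace on a random sample, and Haussler \cite{Hau} used the same idea in his packing bound. We recall the argument in the form we need. For $q>0$, a {\it $q$-sample} of $Y\subseteq X$ is a random subset of $Y$ containing each element independently with probability $1-\exp(-q)$. It misses a given set $Y'\subseteq Y$ with probability $\exp(-q|Y'|)$.

\begin{lemma}\label{prediction}
One can assign to each $R\subseteq X$ and each $T\in\mcs|_R$ a set $H(R,T)\subseteq X$ so that the following holds. If $A\in\mcs$, $Y\subseteq X$, and $R$ is a $q$-sample of $Y$, then
$$\E\,\big|\big(A\triangle H(R,A\cap R)\big)\cap Y\big|\le d/q.$$
\end{lemma}

\begin{proof}
Theorem \ref{HLW} applies to all subfamilies of $\mcs|_R$. By Hall's theorem, each graph $G_1(\mcs|_R)$ therefore has an orientation with outdegrees at most $d$. Fix these orientations. Let $H(R,T)$ agree with $T$ on $R$. For $e\notin R$, at least one of $T$ and $T\cup\{e\}$ belongs to $\mcs|_{R\cup\{e\}}$. If only one does, let $H(R,T)$ agree with it at $e$. If both do, let $H(R,T)$ agree at $e$ with the head of the edge joining them.

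Fix $A$. Let $O(R)\subseteq R$ be the set of directions of the edges leaving $A\cap R$ in $G_1(\mcs|_R)$, so that $|O(R)|\le d$. If $e\in A\triangle H(R,A\cap R)$, then $e\notin R$ and $e\in O(R\cup\{e\})$. The last event depends only on $R\setminus\{e\}$. Hence, for $e\in Y$,
$$\Pr[e\in A\triangle H(R,A\cap R)]\le\frac{\exp(-q)}{1-\exp(-q)}\,\Pr[e\in O(R)]\le\frac1q\Pr[e\in O(R)].$$
It remains to sum over $e\in Y$.
\end{proof}

\subsection{Other results}
The two ends of the bound in Theorem \ref{distortion}(i) correspond to classical examples. Enflo \cite{Enf} proved that $c_2(Q_d)=\sqrt d$, and Bourgain \cite{Bou} proved that the complete binary tree of depth $h$ has Euclidean distortion $\Theta(\sqrt{\log h})$. The theorem of \cite{CNR} refines the method of Arora, Rao, and Vazirani \cite{ARV}. Combined with Sauer's lemma \cite{Sau}, it gives $c_2(\mcs)=O(\sqrt{d\log(2m/d)})$. The paper \cite{CNR} also gives bounds at a single scale in terms of the doubling constant. However, the family of all singletons shows that neither $m$ nor the doubling constant is bounded in terms of $d$ and $D$. Campbell and Niblo \cite{CN} proved that median graphs of finite dimension have Hilbert space compression one. In the linear theory, Pisier \cite{Pis} characterized the classes of finite VC-dimension by the Rademacher type of an associated operator.

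Trees have Markov type 2 \cite{NPSS}, and so do planar and doubling metrics \cite{DLP}. Ding, Lee, and Peres \cite{DLP} derived the latter result from Theorem \ref{DLP} below. They also proved a qualitative converse of that theorem for subsets of $L_1$. Our passage from walks to embeddings is a quantitative converse of this kind, obtained by a duality argument in the spirit of Ball \cite{Ball}. The new ingredient of our upper bounds is Proposition \ref{separation}.

With no restriction on the VC-dimension, the bound in Theorem \ref{dimension} is due to Brinkman and Charikar \cite{BC}. They used the diamond graphs, whose Euclidean distortion was bounded from below by Newman and Rabinovich \cite{NR}. Our contribution is to realize a diamond-like structure in VC-dimension two with only polynomially many sets. To analyze it, we use forking random paths as in \cite{LNP} and the reduction from $\ell_1^N$ to $\ell_p$ of Lee and Naor \cite{LN}. Examples in which a loss at each scale multiplies a loss across scales, as in our products, appear in \cite{JLM}.

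\section{Preliminaries}

\subsection{Twistings, products, and splices}
The VC-dimension does not increase when we take traces. It is unchanged by a {\it twisting}, which replaces each $S\in\mcs$ by $S\triangle H$ for a fixed $H\subseteq X$. The {\it product} $\mcs^k$ is the family of all tuples $(S_1,\dots,S_k)$ of sets of $\mcs$, viewed as subsets of the union of $k$ disjoint copies of $X$. Its VC-dimension is at most $kd$, and its distances are the sums of the distances in the factors.

Write $X=\{e_1,\dots,e_m\}$ and $X_i=\{e_1,\dots,e_i\}$. A {\it splice} of $\mcs$ is a set $(A\cap X_i)\cup(B\setminus X_i)$ with $A,B\in\mcs$ and $0\le i\le m$. Let $\mcs'\supseteq\mcs$ be the family of all splices.

\begin{lemma}\label{splices}
The family $\mcs'$ has VC-dimension at most $2d+1$, and any $A,B\in\mcs$ are joined in $G_1(\mcs')$ by a path of length $\rho(A,B)$.
\end{lemma}

\begin{proof}
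The path is obtained by letting $i$ run from $0$ to $m$. Now let $|Y|=2d+2$, and split $Y$ into the set $Y_1$ of its first $d+1$ elements and the set $Y_2$ of its last $d+1$ elements. For $j=1,2$ choose $T_j\subseteq Y_j$ with $T_j\notin\mcs|_{Y_j}$. Every splice agrees with a set of $\mcs$ on $Y_1$ or on $Y_2$. Thus $T_1\cup T_2\notin\mcs'|_Y$.
\end{proof}

\subsection{Nets}
We use the $\eps$-net theorem \cite{BEHW} with $\eps=\frac12$. It gives an absolute constant $K_0$ with the following property. If $\mathcal F\subseteq2^Y$ has VC-dimension at most $d$ and we draw at least $K_0d$ independent uniform elements of $Y$, then with probability at least $\frac34$ they meet every $F\in\mathcal F$ with $|F|>|Y|/2$.

\begin{lemma}\label{net}
There is an absolute constant $K$ such that, if $\mathcal F\subseteq2^Y$ has VC-dimension at most $d$ and $q|Y|\ge Kd$, then with probability at least $\frac12$ a $q$-sample of $Y$ meets every $F\in\mathcal F$ with $|F|>|Y|/2$.
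\end{lemma}

\begin{proof}
A $q$-sample is the set of values of independent uniform draws from $Y$ whose number is Poisson with mean $q|Y|$. If $K$ is large enough, then by Chebyshev's inequality this number is at least $K_0d$ with probability at least $\frac34$.
\end{proof}

\subsection{Random walks}
A {\it walk on} $G_1(\mcs)$ is a stationary reversible Markov chain $(Z_t)$ on $\mcs$ with $\rho(Z_0,Z_1)\le1$ almost surely. We write $\pi$ for the law of $Z_0$ and $P$ for the transition operator, which is a self-adjoint contraction of $L_2(\pi)$. For any function $F$ from $\mcs$ to a Euclidean space,
\begin{equation}\label{dirichlet}
\E\|F(Z_0)-F(Z_t)\|^2=2\langle F,(I-P^t)F\rangle_\pi .
\end{equation}
The next lemma is the bound of Varopoulos \cite{Var} and Carne \cite{Car}, with Carne's proof.

\begin{lemma}\label{carne}
Let $(Z_t)$ be a walk on $G_1(\mcs)$, and let $U,V\subseteq\mcs$ satisfy $\rho(A,B)\ge r>0$ for all $A\in U$ and $B\in V$. Then, for $t\ge1$,
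$$\Pr[Z_0\in U,\ Z_t\in V]\le2\sqrt{\pi(U)\pi(V)}\,\exp(-r^2/(2t)).$$
\end{lemma}

\begin{proof}
Let $\sigma$ be a sum of $t$ independent uniform signs and let $\mathsf T_k$ be the $k$th Chebyshev polynomial. The identity $(\cos\theta)^t=\E\cos(\sigma\theta)$ gives $P^t=\E\,\mathsf T_{|\sigma|}(P)$. The number $\langle1_U,\mathsf T_k(P)1_V\rangle_\pi$ vanishes for $k<r$. It is always at most $\sqrt{\pi(U)\pi(V)}$, since $\mathsf T_k(P)$ is a contraction. Finally, $\Pr[|\sigma|\ge r]\le2\exp(-r^2/(2t))$.
\end{proof}

To pass from steps of length one to arbitrary steps we will use the following result.

\begin{theorem}[{\cite[Theorem 1.3]{DLP}}]\label{DLP}
Let $(\mathcal M,\rho)$ be a finite metric space. Suppose that for each $r>0$ there is a $1$-Lipschitz map from $\mathcal M$ to Hilbert space sending all pairs at distance at least $r$ to pairs at distance at least $r/\kappa$. Then every stationary reversible Markov chain on $\mathcal M$ satisfies $\E\rho(Z_0,Z_t)^2\le O(\kappa^2)\,t\,\E\rho(Z_0,Z_1)^2$.
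\end{theorem}

\subsection{Two variance inequalities}
Let $1<p\le2$. Any $u,v\in\ell_p$ satisfy $\|u+v\|_p^2+\|u-v\|_p^2\ge2\|u\|_p^2+2(p-1)\|v\|_p^2$ \cite{BCL}. Hence $s\mapsto\|u+sv\|_p^2-(p-1)s^2\|v\|_p^2$ is convex and lies above its tangent at $s=0$, whose slope is linear in $v$. For a random vector $W$ with finitely many values, take $u=\E W$ and $v=W-\E W$ and average. This gives
\begin{equation}\label{convexity}
\E\|W\|_p^2\ge\|\E W\|_p^2+(p-1)\,\E\|W-\E W\|_p^2 .
\end{equation}

We also need the Efron--Stein inequality \cite{Ste}. Let $\mathbf S=(S_1,\dots,S_k)$ have independent coordinates with finitely many values, let $\tilde{\mathbf S}$ be an independent copy of $\mathbf S$, and let $f$ take values in $\ell_2$. Then
\begin{equation}\label{efron}
\E\|f(\mathbf S)-f(\tilde{\mathbf S})\|^2\le\sum_{i=1}^k\E\|f(\mathbf S)-f(S_1,\dots,\tilde S_i,\dots,S_k)\|^2 .
\end{equation}

\section{Proofs of the upper bounds}\label{sect-upper}

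We first cover the pairs of $\mcs$ at distance about $r$ by random pairs of distant subfamilies, losing only a factor $\exp(O(d))$. The Gaussian decay in Lemma \ref{carne} absorbs this loss once $r$ exceeds a constant times $\sqrt{dt}$, which bounds the speed of walks on $G_1(\mcs)$. Duality then turns this bound into one Euclidean map for each scale.

\subsection{Separating distant sets}

\begin{proposition}\label{separation}
There is an absolute constant $C_1\ge1$ such that for every $r>0$ there is a random finite collection of pairs $(U_T,V_T)$ of subfamilies of $\mcs$ with the following properties:
\begin{itemize}
\item[(a)] the families $U_T\cup V_T$ are pairwise disjoint;
\item[(b)] $\rho(A,B)\ge r/4$ whenever $A\in U_T$ and $B\in V_T$;
\item[(c)] if $A,B\in\mcs$ and $r\le\rho(A,B)\le2r$, then with probability at least $\exp(-C_1d)$ one of $(A,B)$ and $(B,A)$ belongs to some $U_T\times V_T$.
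\end{itemize}
\end{proposition}

\begin{proof}
Let $R_1$ be a $(d/r)$-sample of $X$ and let $R_2$ be an independent $(2Kd/r)$-sample of $X$. For $T\in\mcs|_{R_1}$, consider the fiber $\mcs_T:=\{S\in\mcs:S\cap R_1=T\}$ and the set $H_T:=H(R_1,T)$ of Lemma \ref{prediction}. Put
\begin{align*}
V_T&:=\{S\in\mcs_T:(S\triangle H_T)\cap R_2=\varnothing\},\\
U_T&:=\{S\in\mcs_T:\rho(S,S')\ge r/4\text{ for all }S'\in V_T\}.
\end{align*}
Properties (a) and (b) are immediate. To prove (c), let $Y:=A\triangle B$.

\medskip\noindent{\bf The first sample.}
With probability at least $\exp(-2d)$, the set $R_1$ misses $Y$. In this case $A$ and $B$ lie in the same fiber $\mcs_T$. Conditioned on this event, $R_1$ is a $(d/r)$-sample of $X\setminus Y$. By Lemma \ref{prediction} and Markov's inequality, with conditional probability at least $\frac12$ the set $(A\triangle H_T)\setminus Y=(B\triangle H_T)\setminus Y$ has at most $2r$ elements. Fix such an $R_1$. Then both $A$ and $B$ are within distance $4r$ of $H_T$.

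At each element of $Y$, the set $H_T$ agrees with exactly one of $A$ and $B$. Exchanging $A$ and $B$ if necessary, we may assume that $Y':=Y\cap(A\triangle H_T)$ has at least $r/2$ elements. Note that $Y'$ is disjoint from $B\triangle H_T$.

\medskip\noindent{\bf The second sample.}
With probability at least $\exp(-8Kd)$, the set $R_2$ misses $B\triangle H_T$, and then $B\in V_T$. The family $\mathcal F:=\{(S\triangle H_T)\cap Y':S\in\mcs\}$ has VC-dimension at most $d$. By Lemma \ref{net}, with probability at least $\frac12$ the set $R_2\cap Y'$ meets all members of $\mathcal F$ of size greater than $|Y'|/2$. These two events concern disjoint parts of $X$, so they are independent.

Suppose that both occur. Every $S\in V_T$ then agrees with $H_T$ on at least half of $Y'$, while $A$ disagrees with $H_T$ on all of $Y'$. Thus $\rho(A,S)\ge|Y'|/2\ge r/4$, and so $A\in U_T$.

\medskip
Altogether the probability in (c) is at least $\frac14\exp(-(8K+2)d)$, and we can take $C_1=8K+4$.
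\end{proof}

\subsection{Walks on 1-inclusion graphs}

\begin{proposition}\label{speed}
Every walk on $G_1(\mcs)$ satisfies $\E\rho(Z_0,Z_t)=O(\sqrt{dt})$ for all $t\ge1$.
\end{proposition}

\begin{proof}
Fix $r>0$ and choose the pairs $(U_T,V_T)$ independently of the walk. By (a), we have $\sum_T\sqrt{\pi(U_T)\pi(V_T)}\le1$. By (b) and Lemma \ref{carne}, the probability that $(Z_0,Z_t)$ or $(Z_t,Z_0)$ lies in some $U_T\times V_T$ is at most $4\exp(-r^2/(32t))$. Comparing with (c), we obtain
$$\Pr[r\le\rho(Z_0,Z_t)\le2r]\le4\exp\Big(C_1d-\frac{r^2}{32t}\Big).$$
Apply this with $r=2^jr_0$, where $r_0:=\sqrt{32C_1dt}$ and $j\ge0$. Since $C_1d\ge1$,
\[\E\rho(Z_0,Z_t)\le r_0+\sum_{j\ge0}2^{j+1}r_0\cdot4\exp(1-4^j)=O(r_0).\qedhere\]
\end{proof}

\subsection{From walks to Euclidean maps}
Let $\iota(A)\in\{0,1\}^X$ be the characteristic vector of $A$. In the Euclidean norm, $\|\iota(A)-\iota(B)\|^2=\rho(A,B)$. We now show that $\iota$ is uniformly close to a map with a small Lipschitz constant.

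\begin{proposition}\label{smoothing}
There is an absolute constant $M\ge1$ such that for every integer $t\ge1$ some map $F:\mcs\to\mathbb R^X$ satisfies, for all $A,B\in\mcs$,
$$\|F(A)-\iota(A)\|^2\le M\sqrt{dt}\qquad\text{and}\qquad t\,\|F(A)-F(B)\|^2\le M\sqrt{dt}\;\rho(A,B)^2.$$
\end{proposition}

\begin{proof}
Let $E'$ be the edge set of $G_1(\mcs')$. By Lemma \ref{splices}, it suffices to find $F:\mcs'\to[0,1]^X$ satisfying the first inequality on $\mcs'$ and the second one on $E'$. For nonnegative weights $(\mu_A)_{A\in\mcs'}$ and $(w_{AB})_{AB\in E'}$ with total sum $1$, put
$$\Psi(F,\mu,w):=\sum_{A\in\mcs'}\mu_A\|F(A)-\iota(A)\|^2+t\sum_{AB\in E'}w_{AB}\|F(A)-F(B)\|^2.$$
This function is continuous, convex in $F$, and linear in $(\mu,w)$, and both arguments range over compact convex sets. By the minimax theorem, it is enough to find for each $(\mu,w)$ a map $F$ with $\Psi(F,\mu,w)\le M\sqrt{dt}$. By continuity we may assume that all weights are positive.

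Define a probability measure on $\mcs'$ by $\pi(A):=\mu_A+\frac12\sum_{B}w_{AB}$. Consider the chain which moves from $A$ to a neighbor $B$ with probability $w_{AB}/(4\pi(A))$ and otherwise stays at $A$. Started from $\pi$, it is a walk on $G_1(\mcs')$. It stays put with probability at least $\frac12$, so the spectrum of $P$ lies in $[0,1]$. Take $F:=P^t\iota$. Since $\mu\le\pi$, formula \eqref{dirichlet} gives
$$\Psi(F,\mu,w)\le\langle\iota,(I-P^t)^2\iota\rangle_\pi+4t\,\langle\iota,P^{2t}(I-P)\iota\rangle_\pi .$$
For $z\in[0,1]$ we have $(1-z^t)^2\le1-z^t$ and $tz^{2t}(1-z)\le1-z^t$. Therefore
$$\Psi(F,\mu,w)\le5\,\langle\iota,(I-P^t)\iota\rangle_\pi=\tfrac52\,\E\rho(Z_0,Z_t).$$
The right-hand side is $O(\sqrt{dt})$ by Proposition \ref{speed}, applied to the family $\mcs'$ of VC-dimension at most $2d+1$.
\end{proof}

\begin{proposition}\label{threshold}
For every $r>0$ there is a $6M\sqrt d$-Lipschitz map $\Phi_r:\mcs\to\mathbb R^X$ such that $\|\Phi_r(A)-\Phi_r(B)\|\ge r/2$ whenever $\rho(A,B)\ge r$.
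\end{proposition}

\begin{proof}
If $r\le16Md$, take $\Phi_r:=\sqrt r\,\iota$. This map sends a distance $\rho$ to $\sqrt{r\rho}$. That is at least $r$ when $\rho\ge r$, and it is at most $4\sqrt{Md}\,\rho$ because $\rho$ is an integer.

If $r>16Md$, let $t:=\lfloor r^2/(256M^2d)\rfloor\ge1$. Then $M\sqrt{dt}\le r/16$ and $t\ge r^2/(512M^2d)$. Take $\Phi_r:=\sqrt r\,F$, with $F$ as in Proposition \ref{smoothing}. The squared Lipschitz constant of $\Phi_r$ is at most $r^2/(16t)\le32M^2d$. If $\rho(A,B)\ge r$, then $\|F(A)-F(B)\|\ge\sqrt r-2\sqrt{r/16}=\sqrt r/2$.
\end{proof}

\subsection{Proofs of Theorem \ref{walks} and Theorem \ref{distortion}(i)}
Theorem \ref{walks} follows from Proposition \ref{threshold} and Theorem \ref{DLP} with $\kappa=12M\sqrt d$.

For Theorem \ref{distortion}(i), let $\Phi$ be the orthogonal direct sum of $\sqrt d\,\iota$ and the maps $\Phi_{2^jd}$ with $0\le j\le\log(D/d)$. There are at most $\log(2D/d)$ of the latter, so $\Phi$ has Lipschitz constant $O(\sqrt{d\log(2D/d)})$. Consider $A,B\in\mcs$ at distance $\rho$. If $\rho\le d$, the first summand gives $\|\Phi(A)-\Phi(B)\|\ge\sqrt{d\rho}\ge\rho$. Otherwise $2^jd\le\rho<2^{j+1}d$ for one of our indices $j$, and $\|\Phi(A)-\Phi(B)\|\ge2^jd/2\ge\rho/4$. Thus $4\Phi$ is the required embedding. \qed

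\begin{remark}\label{rem-density}
Theorem \ref{walks} contains density inequalities. Let $G_{1,2}(\mcs)=(V,E)$ be the graph of \cite{CLR}, in which distinct sets at distance at most two are adjacent, and let $\omega$ be its clique number. If $E\ne\varnothing$, take a subgraph of minimum degree $\delta\ge|E|/|V|$ and run the stationary simple random walk on it.

For a vertex $S$ and an element $e$, the neighbors $S'$ with $e\in S\triangle S'$ form a clique. Since $|Z_0\triangle Z_t|\le2t$, all but at most $2t\omega$ neighbors of $Z_t$ are farther from $Z_0$ than $Z_t$ is. The expected gain in distance at the next step is therefore at least $1-6t\omega/\delta$, which is at least $\frac12$ for $t\le\delta/(12\omega)$. With $\tau:=\lfloor\delta/(12\omega)\rfloor+1$, Theorem \ref{walks} gives $\tau^2/4\le4Cd\tau$. Hence $|E|/|V|=O(d\omega)$.

For $G_1(\mcs)$ the same argument gives density $O(d)$. This is not a new proof of Theorem \ref{HLW}, which we have used. For $\mcs=Q_d$, it shows that the factor $d$ in Theorem \ref{walks} cannot be replaced by $o(d)$.
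\end{remark}

\section{Proofs of the lower bounds}

We construct $2^J$ linear orders of a set with $2^{O(J)}$ elements and consider their initial segments. At each of $J$ scales the elements are grouped in blocks, and the two halves of a block can be traversed in either order. This produces the distortion. The elements are regrouped from one order to the next in such a way that no pair is exchanged twice. This bounds the VC-dimension.

\subsection{The families $\mcl_J$}
Fix $J\ge1$ and put $s_j:=64^{J-j}$ for $0\le j\le J$. By a {\it line} we mean a function
$$\lambda(x)=ax+b,\qquad\text{where } a=\sum_{i=1}^J\eps_i\,32^{J-i},\quad\eps\in\{-1,1\}^J,\quad b\in\mathbb Z.$$
If two lines $\lambda,\lambda'$ have the same signs $\eps_1,\dots,\eps_{j-1}$, then their slopes satisfy
\begin{equation}\label{slopes}
\big|a'-a-(\eps'_j-\eps_j)32^{J-j}\big|\le32^{J-j}.
\end{equation}
The ground set $X$ consists of the lines with $0\le b<s_0$. It has $m=128^J$ elements.

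For $\xi\in\{-1,1\}^J$ and $0\le j\le J$, put $x_j=x_j(\xi):=\sum_{i=1}^j\xi_i2^{J-i}$, so that $x_0=0$. The {\it $\xi$-key} of a line $\lambda$ is the sequence
$$(y_1,\ \xi_1\eps_1,\ y_2,\ \xi_2\eps_2,\ \dots,\ y_J,\ \xi_J\eps_J),\qquad\text{where }y_j:=\lfloor\lambda(x_{j-1})/s_j\rfloor .$$
Since $s_J=1$, the key determines the line. The entries in positions at most $2j+1$ depend on $\xi$ only through $\xi_1,\dots,\xi_j$. Let $<_\xi$ be the order of $X$ given by the lexicographic order of the $\xi$-keys, and let $S_\xi(t)$ be the set of its first $t$ elements. Define
$$\mcl_J:=\{S_\xi(t):\xi\in\{-1,1\}^J,\ 0\le t\le m\}.$$
This family has diameter $m=2^{7J}$, and $m<|\mcl_J|\le2^J(m+1)\le2^{9J}$.

\begin{lemma}\label{crossing}
Let $\lambda,\lambda'\in X$ be distinct. As $\xi$ runs through $\{-1,1\}^J$ in lexicographic order, the relative order of $\lambda$ and $\lambda'$ in $<_\xi$ changes at most once.
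\end{lemma}

\begin{proof}
Let $\nu$ be the first position at which the $\xi$-keys of $\lambda$ and $\lambda'$ differ. Put $h(\xi):=\lfloor\nu/2\rfloor$ and $z(\xi):=x_{h(\xi)}(\xi)$. We claim that the line which comes first in $<_\xi$ is strictly lower at $z(\xi)$. By symmetry, suppose that $\lambda<_\xi\lambda'$.

\medskip\noindent{\bf Case 1.} $\nu=2j-1$. Then $z(\xi)=x_{j-1}$, and $y_j<y'_j$ implies $\lambda(x_{j-1})<\lambda'(x_{j-1})$.

\medskip\noindent{\bf Case 2.} $\nu=2j$. Then $z(\xi)=x_j$. Since $y_j=y'_j$, we have $|(\lambda'-\lambda)(x_{j-1})|<s_j$. The two lines share their first $j-1$ signs and $\xi_j(\eps'_j-\eps_j)=2$, so \eqref{slopes} gives $\xi_j(a'-a)\ge32^{J-j}$. Hence
$$(\lambda'-\lambda)(x_j)=(\lambda'-\lambda)(x_{j-1})+\xi_j(a'-a)2^{J-j}>-s_j+s_j=0.$$

\medskip
This proves the claim. Next we show that $z$ is nondecreasing. Let $\xi$ precede $\xi'$, and let $i$ be the first index at which they differ, so that $\xi_i=-1$ and $\xi'_i=1$. If $i>h(\xi)$, then replacing $\xi$ by $\xi'$ does not change the first $\nu$ entries of the two keys. Thus $h(\xi')=h(\xi)$ and $z(\xi')=z(\xi)$. The case $i>h(\xi')$ is symmetric. In the remaining case $z(\xi)<x_{i-1}<z(\xi')$, because $\sum_{l=i+1}^J2^{J-l}<2^{J-i}$.

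The affine function $\lambda'-\lambda$ changes sign at most once along the nondecreasing sequence $z(\xi)$, and the lemma follows from the claim.
\end{proof}

\begin{proposition}\label{vc2}
The family $\mcl_J$ has VC-dimension at most two.
\end{proposition}

\begin{proof}
Take three lines, named so that $\lambda_1<\lambda_2<\lambda_3$ in the first of our orders. The trace $\{\lambda_2\}$ on this triple requires an order in which the pair $\lambda_1\lambda_2$ is reversed and the pair $\lambda_2\lambda_3$ is not. The trace $\{\lambda_1,\lambda_3\}$ requires an order in which $\lambda_2\lambda_3$ is reversed and $\lambda_1\lambda_2$ is not. By Lemma \ref{crossing}, the set of reversed pairs only grows with $\xi$. Hence one of the two traces is missing.
\end{proof}

\subsection{Blocks}
Fix $\xi$ and $1\le j\le J$. A {\it $j$-block} is a maximal set of lines of $X$ whose $\xi$-keys share their first $2j-1$ entries. The $j$-blocks are intervals of $<_\xi$, and the $(j+1)$-blocks refine them. The $j$-blocks and their order depend only on $\xi_1,\dots,\xi_{j-1}$.

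For a $j$-block $B$, let $\hat B\supseteq B$ be the set of all lines, in $X$ or not, having the same $\eps_1,\dots,\eps_{j-1}$ and the same $y_j$ as the lines of $B$. Each choice of $\eps_j,\dots,\eps_J$ gives $s_j$ such lines. Thus $\hat B$ has
$$L_j:=2^{J-j+1}s_j=2\cdot128^{J-j}$$
elements. We call $B$ {\it full} if $B=\hat B$. The sign $\eps_j$ splits a full $j$-block into two halves of equal size. One half precedes the other in $<_\xi$, and $\xi_j$ decides which.

\begin{lemma}\label{full}
For every $\xi$ and $j$, at least half of the lines of $X$ lie in full $j$-blocks.
\end{lemma}

\begin{proof}
For $1\le i<j$, let $\delta_i$ be the integer $7\cdot32^{J-j}2^{J-i}=7\cdot32^{i-j}s_i$. Call $\lambda\in X$ {\it safe} if, for every such $i$, the residue of $\lambda(x_{i-1})$ modulo $s_i$ lies in $[\delta_i,s_i-\delta_i)$. For a uniform $\lambda\in X$ this residue is uniform, since $s_i$ divides $s_0$. So the proportion of lines that are not safe is at most $\sum_{i<j}14\cdot32^{i-j}<\frac{14}{31}<\frac12$.

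Let $\lambda$ be safe, let $B$ be its $j$-block, and let $\lambda'\in\hat B$. By \eqref{slopes}, $|a'-a|\le3\cdot32^{J-j}$. For $i<j$ we have $|x_{j-1}-x_{i-1}|\le2^{J-i+1}$, and therefore
$$|(\lambda'-\lambda)(x_{i-1})|\le s_j+6\cdot32^{J-j}2^{J-i}\le\delta_i .$$
Since $\lambda$ is safe, it follows that $y'_i=y_i$ for all $i\le j$. In particular $\lfloor b'/s_1\rfloor=\lfloor b/s_1\rfloor$, so $\lambda'\in X$. Hence $\lambda'\in B$, and $B$ is full.
\end{proof}

\subsection{Forks}
Choose $\xi\in\{-1,1\}^J$ and $t\in\{1,\dots,m\}$ uniformly and independently. For $1\le j\le J$, obtain $\xi^{(j)}$ from $\xi$ by replacing $\xi_j,\dots,\xi_J$ with new independent uniform signs. Put
$$S:=S_\xi(t)\qquad\text{and}\qquad S^{(j)}:=S_{\xi^{(j)}}(t).$$
Given $t$ and $\xi_1,\dots,\xi_{j-1}$, the sets $S$ and $S^{(j)}$ are independent and identically distributed. The next two lemmas show that they are far apart at every scale, whereas their images under a Lipschitz map are close at most scales.

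\begin{lemma}\label{far}
For every $j$, we have $\E\rho(S,S^{(j)})\ge L_j/8$.
\end{lemma}

\begin{proof}
Condition on $\xi_1,\dots,\xi_{j-1}$, which fixes the $j$-blocks and their order. By Lemma \ref{full}, the position $t$ falls in a full block with probability at least $\frac12$. Its rank $l$ inside this block is then uniform in $\{1,\dots,L_j\}$. Independently, with probability $\frac12$, the two orders start this block with different halves. In that case $\rho(S,S^{(j)})=2\min\{l,L_j-l\}$, whose mean is $L_j/2$.
\end{proof}

\begin{lemma}\label{close}
If $1<p\le2$ and $g:\mcl_J\to\ell_p$ is $\alpha$-Lipschitz, then
$$\sum_{j=1}^JL_j^{-2}\,\E\|g(S)-g(S^{(j)})\|_p^2\le\frac{8\alpha^2}{p-1}.$$
\end{lemma}

\begin{proof}
For a map $v:\{1,\dots,m\}\to\ell_p$, write $\|v\|_*^2:=\frac1m\sum_t\|v(t)\|_p^2$. Fix $\xi$, and identify each line with its position in $<_\xi$. Let $\gamma(t):=g(S_\xi(t))$ and $u(t):=\gamma(t)-\gamma(t-1)$, so that $\|u\|_*\le\alpha$. Obtain $u_j$ by averaging $u$ over each $j$-block, and put $u_{J+1}:=u$ and $\eta_j:=\|u_{j+1}-u_j\|_*$. Applying \eqref{convexity} to $u_{j+1}$ on each $j$-block gives $\|u_{j+1}\|_*^2\ge\|u_j\|_*^2+(p-1)\eta_j^2$. Hence
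$$\sum_{j=1}^J\eta_j^2\le\frac{\alpha^2}{p-1}.$$

Let $\gamma_j(t):=\gamma(0)+\sum_{t'\le t}u_j(t')$, so that $\gamma_{J+1}=\gamma$. The function $u_{j+1}-u_j$ sums to zero on each $j$-block $B$. Thus, for $t\in B$,
$$\|\gamma_{j+1}(t)-\gamma_j(t)\|_p^2\le|B|\sum_{t'\in B}\|u_{j+1}(t')-u_j(t')\|_p^2 .$$
Since $|B|\le L_j$, we get $\|\gamma_{j+1}-\gamma_j\|_*\le L_j\eta_j$. Consequently $\|\gamma-\gamma_j\|_*/L_j\le\sum_{i\ge j}128^{j-i}\eta_i$, and Young's convolution inequality gives
\begin{equation}\label{interpolation}
\sum_{j=1}^JL_j^{-2}\|\gamma-\gamma_j\|_*^2\le\Big(\frac{128}{127}\Big)^2\sum_{j=1}^J\eta_j^2\le\frac{2\alpha^2}{p-1}.
\end{equation}

The map $\gamma_j$ interpolates linearly between the values of $g$ on those initial segments which are unions of $j$-blocks. So it depends only on $\xi_1,\dots,\xi_{j-1}$, and it is the same for $\xi$ and for $\xi^{(j)}$. Comparing both $g(S)$ and $g(S^{(j)})$ with $\gamma_j(t)$, we find that $\E\|g(S)-g(S^{(j)})\|_p^2\le4\,\E\|\gamma-\gamma_j\|_*^2$. It remains to average \eqref{interpolation} over $\xi$.
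\end{proof}

\begin{proposition}\label{lower}
For $1<p\le2$ and $k\ge1$, we have $c_p(\mcl_J)^2\ge(p-1)J/512$ and $c_2(\mcl_J^k)^2\ge kJ/512$.
\end{proposition}

\begin{proof}
If the map $g$ in Lemma \ref{close} does not contract distances, then by Lemma \ref{far} each term of the sum is at least $\frac1{64}$. This proves the first inequality.

Now let $f:\mcl_J^k\to\ell_2$ be noncontracting and $\alpha$-Lipschitz. Take independent copies $(S_i,S_i^{(1)},\dots,S_i^{(J)})$, $1\le i\le k$, of the random sets above. Write $\mathbf S=(S_i)_i$ and $\mathbf S^{(j)}=(S_i^{(j)})_i$. For a fixed $j$, apply \eqref{efron} conditionally on the position $t$ and the signs $\xi_1,\dots,\xi_{j-1}$ of every copy. With Lemma \ref{far}, this gives
$$\Big(\frac{kL_j}{8}\Big)^2\le\E\|f(\mathbf S)-f(\mathbf S^{(j)})\|^2\le\sum_{i=1}^k\E\|f(\mathbf S)-f(S_1,\dots,S_i^{(j)},\dots,S_k)\|^2 .$$
Divide by $L_j^2$ and sum over $j$. For each $i$, apply Lemma \ref{close} with $p=2$ to the $i$th variable, the others being fixed. We obtain $Jk^2/64\le8k\alpha^2$.
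\end{proof}

\subsection{Proof of Theorem \ref{distortion}(ii)}
Let $\Lambda:=\min\{\log n,\ d\log(2D/d)\}$. The upper bound $O(\sqrt\Lambda)$ follows from part (i) and from \cite{CNR}.

If $\Lambda<9d$, take the cube $Q_k$ with $k:=\min\{d,\lfloor\log n\rfloor\}\ge\Lambda/9$. It meets the three constraints, and its Euclidean distortion is $\sqrt k$ \cite{Enf}.

If $\Lambda\ge9d$, take $\mcl_J^k$ with $k:=\lfloor d/2\rfloor\ge d/3$ and $J:=\lfloor\Lambda/(9d)\rfloor\ge\Lambda/(18d)$. By Proposition \ref{vc2}, its VC-dimension is at most $2k\le d$. It has at most $2^{9kJ}\le2^\Lambda\le n$ sets, and its diameter is $k2^{7J}\le\frac d2\,2^{\Lambda/d}\le D$. Since $kJ\ge\Lambda/54$, Proposition \ref{lower} gives $c_2(\mcl_J^k)=\Omega(\sqrt\Lambda)$. \qed

\subsection{Proof of Theorem \ref{dimension}}
Take $\mcl_J$ and let $n:=|\mcl_J|\le2^{9J}$. Two lines from different halves of a full block form a shattered pair, so the VC-dimension is exactly two. Let $p:=1+1/\log N$. On $\mathbb R^N$ we have $\|v\|_p\le\|v\|_1\le N^{1-1/p}\|v\|_p\le2\|v\|_p$. An embedding in $\ell_1^N$ with distortion at most $\alpha$ therefore gives $c_p(\mcl_J)\le2\alpha$. By Proposition \ref{lower}, $4\alpha^2\ge J/(512\log N)$, that is, $\log N=\Omega(\alpha^{-2}\log n)$. \qed

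\begin{remark}\label{rem-pseudolines}
The family $\mcl_J$ lies in a planar isometric subgraph of $Q_m$ of polynomial size. By Lemma \ref{crossing}, the orders $<_\xi$ extend to a sequence of orders in which consecutive terms differ by an adjacent transposition and every pair is transposed exactly once. Such a sequence is the wiring diagram of a simple arrangement of $m$ pseudolines, and its initial segments correspond to the $1+m+\binom m2$ regions \cite[Chapter 6]{OM}. The regions form a family of VC-dimension two whose 1-inclusion graph is planar and isometric in $Q_m$. This family contains $\mcl_J$ and has $2^{O(J)}$ sets. Hence both the bound $\Omega(\sqrt{\log n})$ and Theorem \ref{dimension} hold for region graphs of pseudoline arrangements.
\end{remark}

\section{Final discussion}

At any single scale, the VC-dimension replaces $\log n$ in the Euclidean geometry of a set family, as it does in the density inequality (Proposition \ref{threshold}). Summing the scales costs a further factor of order $\sqrt{\log(2D/d)}$, and Proposition \ref{lower} shows that this cost can be unavoidable.

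Although the upper bounds for fixed $d$ are of the same order as those for trees, they cannot be proved by embedding in a product of few trees. Indeed, suppose that the family of Theorem \ref{dimension} embeds with bounded distortion in a Cartesian product of $k$ weighted trees. By \cite{LMM}, it then embeds with bounded distortion in $\ell_1^{O(k\log n)}$, so $k$ is at least a positive power of $n$.

Our construction starts from straight lines, but the rounding in the keys leaves us only with pseudolines (Remark \ref{rem-pseudolines}). We do not know whether this is necessary.

\begin{question}
Are there arrangements of $m$ straight lines in the plane whose region graphs have Euclidean distortion $\Omega(\sqrt{\log m})$?
\end{question}

The two upper bounds in Theorem \ref{distortion}(ii) have different proofs, and one may look for a common explanation. Let $N(\mcs)$ be the largest number of traces of $\mcs$ on a set $A\triangle B$ with $A,B\in\mcs$. Then $N(\mcs)\le n$, and Sauer's lemma gives $\log N(\mcs)=O(d\log(2D/d))$. A positive answer to the next question would therefore imply both bounds.

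\begin{question}
Does every family with at least two sets satisfy $c_2(\mcs)=O\big(\sqrt{\log N(\mcs)}\big)$?
\end{question}

\end{document}
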